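# A Short Algebraic Proof of the Spectral Perturbation Bound for Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best rank-$p$ approximation $A_p$ of a data matrix $A$ is often computed from a noisy copy $\tilde A=A+E$. The main theorem of Tran, Vishnoi and Vu states that $\|\tilde A_p-A_p\|\le 7\|E\|\lambda_p/\delta_p$ when $A$ is positive semi-definite and its eigengap $\delta_p$ is at least $4\|E\|$. Their argument uses contour integration. We prove the theorem, with constant $8/3$, from a one-line matrix identity and Weyl's inequality. The proof needs no integrals, resolvents or eigenspace perturbation theorems. It also avoids a logarithmic term present in the contour estimate. Short additional arguments give the optimal leading constant and logarithm-free versions of the interaction-aware and indefinite bounds.

## 1 Introduction

Truncating a spectral decomposition is the basic step of principal component analysis and of many denoising algorithms. Let $A$ be a symmetric $n\times n$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, orthonormal eigenvectors $u_1,\dots,u_n$, and eigengaps $\delta_i:=\lambda_i-\lambda_{i+1}$. Its best rank-$p$ approximation $A_p$ keeps the $p$ terms $\lambda_iu_iu_i^*$ with the largest $|\lambda_i|$. If only $\tilde A:=A+E$ is available, one computes $\tilde A_p$ instead. The quantity of interest is then the spectral norm error $\|\tilde A_p-A_p\|$.

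**Motivating application: differential privacy.** The Gaussian mechanism of Dwork, Talwar, Thakurta and Zhang [7] adds noise to a covariance matrix on purpose and publishes $\tilde A_p$. Mangoubi and Vishnoi [10] bounded its expected error in the Frobenius norm. Tran, Vishnoi and Vu [12] then gave the spectral norm bound

$$
\|\tilde A_p-A_p\|\le 7\,\|E\|\,\frac{\lambda_p}{\delta_p}
\qquad\text{for positive semi-definite (PSD) } A \text{ with } 4\|E\|\le\delta_p. \tag{1}
$$

This is their main theorem [12, Theorem 2.1]. Its strength is that neither $\lambda_1$ nor the dimension appears.

**Limitations of existing proofs.** The obvious use of the Davis–Kahan theorem [6] multiplies the rotation of the leading eigenspace by $\|A\|$. This gives $\lambda_1$ where (1) has $\lambda_p$.

The argument of [12] writes the error as a contour integral of resolvents, reduces it to its first-order term by bootstrapping, and estimates that term on the four sides of a rectangle. Carried out in detail [12, Theorem 4.1], it gives

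$$
\|\tilde A_p-A_p\|\le 6\|E\|\Big(\frac{\lambda_p}{\delta_p}+\log\frac{6\lambda_1}{\delta_p}\Big), \tag{2}
$$

which still depends on $\lambda_1$. Later work quotes the result with this logarithm [9] and develops the contour method for other norms [11].

**Our contributions.**

- **A short proof.** Section 3 proves (1) as stated, with a smaller constant and a weaker hypothesis. That section is complete on its own.
- **The refined bounds.** Section 4 derives the interaction-aware and indefinite versions of (1) from [12], also without logarithms.
- **The leading constant.** Section 5 shows that one sharper step in the proof gives the optimal value $2/\sqrt3$.

## 2 Main results

Throughout, $A$ and $E$ are real symmetric or complex Hermitian, and $1\le p<n$. Ties in the definition of $\tilde A_p$ may be broken arbitrarily. We write $\sigma_i$ and $\tilde\sigma_i$ for the singular values of $A$ and $\tilde A$ in decreasing order. Unless stated otherwise, $A$ is PSD and $\delta_p>0$. The matrix $\tilde A$ need not be PSD.

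**Theorem 2.1 (Main spectral bound).** *If $\|E\|<\delta_p$, then*

$$
\|\tilde A_p-A_p\|\le \frac{2\lambda_p\|E\|}{\delta_p-\|E\|}.
$$

*In particular, if $4\|E\|\le\delta_p$, then $\|\tilde A_p-A_p\|\le\frac83\|E\|\,\lambda_p/\delta_p$.*

**Gap condition.** With constant $4$, no condition on $\|E\|$ is needed:

$$
\|\tilde A_p-A_p\|\le 4\|E\|\,\frac{\lambda_p}{\delta_p}\qquad\text{for every } E. \tag{3}
$$

For $2\|E\|\le\delta_p$, this follows from Theorem 2.1. For $2\|E\|>\delta_p$, it follows from the Eckart–Young–Mirsky bound (Appendix A), since then

$$
2(\lambda_{p+1}+\|E\|)\le \|E\|\,\frac{4\lambda_{p+1}+2\delta_p}{\delta_p}\le 4\|E\|\,\frac{\lambda_p}{\delta_p}.
$$

**Comparison to the contour bound.** The logarithm in (2) cannot be removed by evaluating the same integral more carefully. Take $E=tI$ with $t>0$. The left side of the rectangle in [12] is $z=\lambda_p-\delta_p/2+\mathbf{i}s$ with $|s|\le2\lambda_1$, and it contributes

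$$
\int\big\|z(zI-A)^{-1}E(zI-A)^{-1}\big\|\,|dz|
\ \ge\ t\int_{-2\lambda_1}^{2\lambda_1}\frac{|s|\,ds}{(\delta_p/2)^2+s^2}
\ =\ t\log\Big(1+\frac{16\lambda_1^2}{\delta_p^2}\Big).
$$

In our estimates the leading eigenvalues enter only through their reciprocals, so a large $\lambda_1$ costs nothing.

**Comparison to other earlier work.** Breiding and Vannieuwenhoven [4] identified $\sigma_p/(\sigma_p-\sigma_{p+1})$ as the first-order condition number of truncation in the Frobenius norm. Vu, Chunikhina and Raich [14] give the first-order expansion. Jain and Netrapalli [8, Lemma 3] obtain a Davis–Kahan-type bound for truncations by splitting $\tilde A_p$ along the leading eigenspace of $A$ and its complement. More recently, Liu et al. [9] bounded individual columns of $\tilde A_p-A_p$ in terms of the columns of $A$ and $E$. Wang [15, Appendix O.5] gives a stability estimate for singular value thresholding that is independent of $\|A\|$, by estimating spectral projectors of a self-adjoint dilation.

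**Proof technique.** We insert a pseudoinverse so that the unknown reappears multiplied by a contraction, and then absorb that term. This device is classical. It underlies the standard bound for Sylvester equations [3, Section VII.2] and the usual proofs of the $\sin\Theta$ theorems [5, Section 2.4.3]. The bootstrapping in [12, 13] is also an absorption argument, applied to an integral. Our contribution is to apply the device directly to $\tilde A_p-A_p$, restricted to each of the two leading eigenspaces. We are not aware of an earlier proof of (1) along these lines.

**Refined bound via eigenspace interaction.** As in [12], let $r$ be the number of eigenvalues of $A$ exceeding $\lambda_p/2$, and let $x:=\max_{i,j\le r}|u_i^*Eu_j|$.

**Theorem 2.2 (Interaction-aware bound).** *If $4\|E\|\le\delta_p$, then*

$$
\|\tilde A_p-A_p\|\le 10\|E\|+3\,r x\,\frac{\lambda_p}{\delta_p}.
$$

The corresponding bound in [12, Theorem 2.2] is $\tilde O(\|E\|+r^2x\lambda_p/\delta_p)$. The proof is in Section 4.

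**Application: private low-rank approximation.** A Wigner matrix with centered sub-Gaussian entries of variance one has norm $(2+o(1))\sqrt n$ with probability $1-o(1)$ [2]. Hence (3) gives [12, Corollary 2.4] without its assumption $\delta_p\ge8.01\sqrt n$.

**Corollary 2.3.** *For such a Wigner matrix $E$, with probability $1-o(1)$,*

$$
\|\tilde A_p-A_p\|\le(8+o(1))\sqrt n\,\frac{\lambda_p}{\delta_p}.
$$

## 3 Proof of Theorem 2.1

Denote the error and the two discarded parts by

$$
D:=\tilde A_p-A_p,\qquad T:=A-A_p,\qquad \tilde T:=\tilde A-\tilde A_p,
$$

so that $D=E+T-\tilde T$. Let $A_p^+:=\sum_{i\le p}\lambda_i^{-1}u_iu_i^*$ be the pseudoinverse of $A_p$, and let $P:=A_pA_p^+$ be the orthogonal projector onto its range. Define $\tilde A_p^+$ and $\tilde P$ likewise from $\tilde A_p$.

**Step 1: An identity for the error.** We have $TP=0$. We also have $\tilde T\tilde A_p=0$, which says that $-\tilde TA_p=\tilde TD$. Since $A_p^+=PA_p^+$,

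$$
DP=EP-\tilde TA_pA_p^+=EP+\tilde T\,(DP)\,A_p^+. \tag{4}
$$

Exchanging $A$ and $\tilde A$ changes the signs of both $D$ and $E$, and gives

$$
D\tilde P=E\tilde P+T\,(D\tilde P)\,\tilde A_p^+. \tag{5}
$$

**Step 2: Absorbing the last term.** By Weyl's inequality, $\|\tilde T\|=\tilde\sigma_{p+1}\le\lambda_{p+1}+\|E\|$ and $\tilde\sigma_p\ge\lambda_p-\|E\|>0$. Taking norms in (4) and (5),

$$
\|DP\|\le\|E\|+\frac{\lambda_{p+1}+\|E\|}{\lambda_p}\,\|DP\|,
\qquad
\|D\tilde P\|\le\|E\|+\frac{\lambda_{p+1}}{\lambda_p-\|E\|}\,\|D\tilde P\|.
$$

As $\|E\|<\delta_p$, these rearrange to

$$
\|DP\|\le\frac{\lambda_p\|E\|}{\delta_p-\|E\|},
\qquad
\|D\tilde P\|\le\frac{(\lambda_p-\|E\|)\,\|E\|}{\delta_p-\|E\|}. \tag{6}
$$

**Step 3: Adding the two pieces.** Since $(I-\tilde P)\tilde A_p=0$ and $A_p(I-P)=0$, we have $(I-\tilde P)D(I-P)=0$. Equivalently,

$$
D=\tilde PD+(I-\tilde P)DP. \tag{7}
$$

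Since $\tilde PD=(D\tilde P)^*$, it follows that

$$
\|D\|\le\|D\tilde P\|+\|DP\|\le\frac{2\lambda_p\|E\|}{\delta_p-\|E\|}. \qquad\blacksquare
$$

**Remark 3.1.** Positivity of $A$ served only to identify its singular values with its eigenvalues. Also, every unitarily invariant norm $N$ satisfies $N(XYZ)\le\|X\|N(Y)\|Z\|$ and $N(Y^*)=N(Y)$. So the same three steps give, for any symmetric $A$ with $\|E\|<\sigma_p-\sigma_{p+1}$,

$$
N(\tilde A_p-A_p)\le\frac{2\sigma_p\,N(E)}{\sigma_p-\sigma_{p+1}-\|E\|}.
$$

This covers the Schatten and Ky Fan norms asked about in the conclusion of [12].

## 4 Extension to symmetric matrices and proof of Theorem 2.2

For indefinite $A$, the eigenvalue gaps can be much larger than $\sigma_p-\sigma_{p+1}$. The extensions in [12] take advantage of this, and we recover both of them in one statement.

Assume $\sigma_p>\sigma_{p+1}$, and suppose that $A_p$ keeps $k$ positive and $p-k$ negative eigenvalues. For the positive side, set

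$$
\kappa_+:=\frac{\lambda_k}{\delta_k},\qquad
g_+:=\delta_k,\qquad
r_+:=\#\{i:\lambda_i>\lambda_k/2\},\qquad
x_+:=\max_{i,j\le r_+}|u_i^*Eu_j|.
$$

Define $\kappa_-,g_-,r_-,x_-$ in the same way, with $(-A,-E,p-k)$ in place of $(A,E,k)$. A side on which no eigenvalue is kept is omitted from the hypothesis and from the sum below.

**Theorem 4.1 (Symmetric matrices).** *If $2\|E\|<\sigma_p-\sigma_{p+1}$ and $4\|E\|\le g_\pm$, then*

$$
\|\tilde A_p-A_p\|\le2\|E\|+\sum_{\pm}\min\big\{\,3\kappa_\pm\|E\|,\ \ 8\|E\|+3\kappa_\pm r_\pm x_\pm\big\}.
$$

Theorem 2.2 follows by taking $A$ PSD, so that $k=p$. Since $g_\pm\le2\sigma_1$, we have $\log(6\sigma_1/g_\pm)>1$, and Theorem 4.1 therefore implies Theorems 4.1 and 4.5 of [12].

We use the following lemma, whose proof is given after that of the theorem. Its first bound is the Davis–Kahan bound [6]. Its second is a version of the contour estimate of Tran and Vu [13].

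**Lemma 4.2.** *Let $A$ be symmetric with $\lambda_k>0$, $\delta_k>0$ and $4\|E\|\le\delta_k$. Let $\Pi$ and $\tilde\Pi$ be the spectral projectors for the $k$ largest eigenvalues of $A$ and $\tilde A$. Then*

$$
\|\tilde\Pi-\Pi\|\le\min\Big\{\frac{4\|E\|}{3\delta_k},\ \ \frac{4\|E\|}{\lambda_k}+\frac{4r_+x_+}{3\delta_k}\Big\}.
$$

**Proof of Theorem 4.1.** We keep the notation $D,T,\tilde T,P,\tilde P$ of Section 3. By Weyl's inequality, each eigenvalue kept in $A_p$ retains its sign under the perturbation and has modulus at least $\sigma_p-\|E\|$ afterwards. Every other eigenvalue of $\tilde A$ has modulus at most $\sigma_{p+1}+\|E\|<\sigma_p-\|E\|$. So $\tilde A_p$ keeps the same indices as $A_p$, and $\|T\|,\|\tilde T\|\le\sigma_p$.

From $D=E+T-\tilde T$ and $TP=\tilde T\tilde P=0$ we get

$$
DP=EP+\tilde T(\tilde P-P),\qquad D\tilde P=E\tilde P+T(\tilde P-P).
$$

By (7),

$$
\|D\|\le2\|E\|+2\sigma_p\|\tilde P-P\|.
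$$

Split $P$ and $\tilde P$ into their parts for positive and for negative eigenvalues. Apply Lemma 4.2 to $(A,E,k)$ and to $(-A,-E,p-k)$. The theorem follows because every kept eigenvalue of $A$ has modulus at least $\sigma_p$. $\blacksquare$

**Proof of Lemma 4.2.** Let $b\le\lambda_{k+1}$, and let $S$ be the projector onto the span of some eigenvectors of $A$ with eigenvalues at most $b$. Write $\tilde\lambda_k$ for the $k$th largest eigenvalue of $\tilde A$. We claim that

$$
\|S\tilde\Pi\|\le\frac{\|SE\tilde\Pi\|}{\tilde\lambda_k-b}\le\frac43\cdot\frac{\|SE\tilde\Pi\|}{\lambda_k-b}. \tag{8}
$$

The second inequality follows from Weyl's inequality and $\|E\|\le(\lambda_k-b)/4$. The first is unchanged when $A$, $\tilde A$ and $b$ are shifted by the same scalar, so in proving it we may assume that $A$ and $\tilde A$ are positive definite. Then $\|AS\|\le b$, $\|\tilde A_k^+\|=1/\tilde\lambda_k$, and

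$$
S\tilde\Pi=S\tilde A\tilde A_k^+=(SE\tilde\Pi)\tilde A_k^++(AS)(S\tilde\Pi)\tilde A_k^+.
$$

Absorbing the last term proves (8).

Taking $S=I-\Pi$ and $b=\lambda_{k+1}$ gives the first bound of the lemma, since $\|\tilde\Pi-\Pi\|=\|(I-\Pi)\tilde\Pi\|$ for projectors of equal rank.

For the second bound, let $R$ project onto the span of $u_1,\dots,u_{r_+}$. Note that $r_+\ge k$ and $\|RER\|\le r_+x_+$. Taking $S=I-R$ and $b=\lambda_{r_++1}\le\lambda_k/2$ in (8) gives

$$
\theta:=\|(I-R)\tilde\Pi\|\le\frac{8\|E\|}{3\lambda_k}.
$$

(If $r_+=n$, then $\theta=0$.) Next take $S=R-\Pi$ and $b=\lambda_{k+1}$. Here

$$
\|SE\tilde\Pi\|\le\|RER\|+\|E\|\theta\le r_+x_++\frac{\delta_k\theta}{4}.
$$

Hence

$$
\|(I-\Pi)\tilde\Pi\|\le\theta+\|(R-\Pi)\tilde\Pi\|
\le\frac43\theta+\frac{4r_+x_+}{3\delta_k}
\le\frac{4\|E\|}{\lambda_k}+\frac{4r_+x_+}{3\delta_k}. \qquad\blacksquare
$$

## 5 The optimal leading constant

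We return to PSD matrices and sharpen Step 3. The constant that appears is the known norm of triangular truncation on $2\times2$ matrices [1].

**Proposition 5.1.** *The factor $2$ in the first bound of Theorem 2.1 can be replaced by $2/\sqrt3$, and by no smaller constant.*

**Proof.** Let $K:=\lambda_p\|E\|/(\delta_p-\|E\|)$. By (6), both $\|\tilde PD\|$ and $\|DP\|$ are at most $K$. Rewrite (7) as

$$
D=\tilde PD\,(I-\tfrac12P)+(I-\tfrac12\tilde P)\,DP.
$$

Given unit vectors $u,v$, choose $\alpha,\beta\in[0,\pi/3]$ with $\sin\alpha=\frac{\sqrt3}2\|\tilde Pu\|$ and $\sin\beta=\frac{\sqrt3}2\|Pv\|$. Then $\|(I-\frac12\tilde P)u\|=\cos\alpha$ and $\|(I-\frac12P)v\|=\cos\beta$. Therefore

$$
|u^*Dv|\le K\big(\|\tilde Pu\|\cos\beta+\|Pv\|\cos\alpha\big)=\frac{2K}{\sqrt3}\sin(\alpha+\beta)\le\frac{2K}{\sqrt3}.
$$

For optimality, take $p=1$ and

$$
A=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
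E=\frac t{\sqrt3}\begin{pmatrix}1&\sqrt2\\ \sqrt2&-1\end{pmatrix},\qquad t\downarrow0.
$$

Here $\|E\|=t$, $K=t/(1-t)$, $T=0$, $\|\tilde T\|\le t$ and $\tilde P\to P$. By (4), (5) and (7),

$$
D=PE+(I-P)EP+o(t)=\frac t{\sqrt3}\begin{pmatrix}1&\sqrt2\\ \sqrt2&0\end{pmatrix}+o(t).
$$

The last displayed matrix has eigenvalues $2$ and $-1$, so $\|D\|/K\to2/\sqrt3$. $\blacksquare$

## 6 Conclusion and future work

The spectral perturbation bound follows from the fact that the kept and discarded parts of a symmetric matrix annihilate each other. That fact gives identity (4), and the eigengap makes the last term of (4) small enough to absorb.

We have not treated the separate bound of [12, Theorem 2.3] for entire functions of $A$, whose statement itself refers to a contour. We also leave open the best constant in (1) over the whole range $4\|E\|\le\delta_p$. By Section 5, it lies between $2/\sqrt3\approx1.15$ and $8/(3\sqrt3)\approx1.54$.

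## References

[1] J. R. Angelos, C. C. Cowen and S. K. Narayan. Triangular truncation and finding the norm of a Hadamard multiplier. *Linear Algebra Appl.* 170, 1992.

[2] Z. D. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Chapter 5. Springer, 2010.

[3] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[4] P. Breiding and N. Vannieuwenhoven. Sensitivity of low-rank matrix recovery. arXiv:2103.00531.

[5] Y. Chen, Y. Chi, J. Fan and C. Ma. Spectral methods for data science: a statistical perspective. arXiv:2012.08496.

[6] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7, 1970.

[7] C. Dwork, K. Talwar, A. Thakurta and L. Zhang. Analyze Gauss: optimal bounds for privacy-preserving principal component analysis. *STOC*, 2014.

[8] P. Jain and P. Netrapalli. Fast exact matrix completion with finite samples. arXiv:1411.1087.

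[9] M. Liu, C. Jung, R. Li, X. Feng and H. Zhao. Expectation error bounds for transfer learning in linear regression and linear neural networks. arXiv:2603.28739.

[10] O. Mangoubi and N. K. Vishnoi. Re-analyze Gauss: bounds for private matrix approximation via Dyson Brownian motion. *NeurIPS*, 2022.

[11] A. Mehrotra, P. Tran, V. H. Vu and M. Zampetakis. Improved guarantees for heterogeneous treatment-effect estimation via matrix completion. arXiv:2605.30319.

[12] P. Tran, N. K. Vishnoi and V. H. Vu. Spectral perturbation bounds for low-rank approximation with applications to privacy. *NeurIPS*, 2025. Numbering follows arXiv:2510.25670.

[13] P. Tran and V. Vu. Davis–Kahan theorem under a moderate gap condition. arXiv:2510.22393.

[14] T. Vu, E. Chunikhina and R. Raich. Perturbation expansions and error bounds for the truncated singular value decomposition. arXiv:2009.07542.

[15] Q. Wang. Fiber fingerprints of hidden learning-state dynamics. arXiv:2608.15976.

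## A Classical facts used

See [3] for background. The proof of Theorem 2.1 uses only the first fact.

**Weyl's inequality.** For symmetric $A$ and $E$ and every $i$, we have $|\tilde\lambda_i-\lambda_i|\le\|E\|$ and $|\tilde\sigma_i-\sigma_i|\le\|E\|$.

**Eckart–Young–Mirsky bound.** We have $\|\tilde A_p-A_p\|\le2(\sigma_{p+1}+\|E\|)$. This follows from $D=E+T-\tilde T$ and Weyl's inequality.

**Projectors of equal rank.** If $\Pi$ and $\tilde\Pi$ are orthogonal projectors of the same rank, then $\|\tilde\Pi-\Pi\|=\|(I-\Pi)\tilde\Pi\|$.
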